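# Stationary points of AdaFish: With weight decay and gradient noise, grid search is nearly optimal at high accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** AdaFish preconditions an $r\times n$ low-rank factor by an $r\times r$ generalized Fisher information matrix and applies decoupled weight decay. Its convergence theorem asserts a dimension-free $\mathcal O(\epsilon^{-4})$ bound for stationarity of the loss plus a Fisher-weighted penalty. We bound the worst-case cost of this task over all algorithms, with the Fisher matrix evaluated at the point returned. Suppose the weight decay and the noise level are positive and the smoothness constant is not too small. Then there is an explicit accuracy $\epsilon_*$, independent of $r$ and $n$, such that every randomized algorithm needs $(c\epsilon_*/\epsilon)^{rn-5}$ queries when $\epsilon\le c\epsilon_*$ and $n\ge6$. Here $c$ is an absolute constant. The bound holds at every rank, for two smooth nonconvex sample losses with exact derivatives, and grid search has exponent $rn$. The threshold $\epsilon_*$ is sharp up to an absolute constant when the product of weight decay, Fisher scale and initial gap is at most $10^{-3}$. It follows that the asserted bound fails for positive weight decay and that, for a fixed averaging parameter, no other update rule attains it.

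## 1 Introduction

Low-rank adaptation (LoRA; Hu et al., 2021) fine-tunes a pretrained network through factors of size $r\times n$ with $r\ll n$. The generalized Fisher information matrix of such a factor is only $r\times r$, so it is cheap to store and invert. AdaFish (Hu and Li, 2024) combines a moving average of this matrix with the decoupled weight decay of AdamW (Loshchilov and Hutter, 2019). Its convergence theorem asserts that $\mathcal O(\epsilon^{-4})$ iterations make the gradient of a dynamically regularized loss smaller than $\epsilon$. Since the regularizer changes only through a very small matrix, one might expect this task to be about as hard as ordinary nonconvex optimization.

The dynamically regularized loss comes from the analysis of AdamW by Zhou et al. (2024). As Li et al. (2025) point out, that analysis lets the weight decay decrease geometrically. Li et al. (2025, 2026) obtain $\epsilon^{-4}$ bounds for AdamW and a matrix variant when the weight decay is sufficiently small. Xie and Li (2024) identify the limit of full-batch AdamW, provided it converges. Wang and Ning (2026) study continuous-time AdamW, whose rest points solve a diagonal analogue of our equation. Negative results, such as the online example of Heilman and Mohanty (2026), concern particular update rules. We ask what any algorithm can achieve for the stationarity criterion of AdaFish.

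### 1.1 Contributions

1. For positive weight decay and noise, and a smoothness constant above a stated level, we prove a randomized lower bound $(c\epsilon_*/\epsilon)^{rn-5}$ for $\epsilon\le c\epsilon_*$ and $n\ge6$. The exponent is optimal up to the additive constant 5. The result includes $r=1$, where the preconditioner is a single number.

2. We show that $\epsilon_*$ is the right threshold when the product of weight decay, Fisher scale and initial gap is at most $10^{-3}$. Above $10\epsilon_*$, a regularized stochastic gradient method has dimension-free polynomial complexity.

3. The main tool is a Euclidean fixed-point lower bound with a nearly optimal exponent, for vector fields that agree with a gradient in all coordinates but one. The non-gradient term is known to the algorithm and depends on four variables. Table 1 compares it with earlier bounds.

*Table 1: Lower bounds for finding approximate zeros or fixed points in dimension $d$.*

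| Work | Problem | Queries |
|---|---|---|
| Arjevani et al. (2023) | gradient field, stochastic oracle | $\Omega(\epsilon^{-4})$, or $\Omega(\epsilon^{-3})$ under mean-squared smoothness |
| Chen and Teng (2007) | arbitrary discrete field, grid of large side $1/\epsilon$ | $(c/\epsilon)^{d-1}$ |
| Rubinstein (2016) | arbitrary field, Euclidean norm | $2^{\Omega(d)}$ at constant $\epsilon$ |
| Bernasconi et al. (2026) | min-max gradient field | $2^{d^{\Omega(1)}}$ at $\epsilon=1/\mathrm{poly}(d)$ |
| **Proposition 2** | gradient outside one coordinate, Euclidean norm | $(c/\epsilon)^{d-5}$ for all $\epsilon\le c$, $d\ge 6$ |

### 1.2 Notations

We write $\|\cdot\|$ for the Euclidean (Frobenius) norm and $\|\theta\|_v^2=\operatorname{trace}(\theta^\top v\theta)$. Jacobians and Hessians are measured in operator norm. The letters $c,C$, with or without subscripts, denote positive absolute constants.

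We fix three $C^\infty$ functions on $\mathbb R$.

- The step $\omega$ equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, and $\omega'>0$ on $(0,1)$.
- The bump $\chi$ takes values in $[0,1]$, equals $1$ on $[-\frac14,\frac14]$, and vanishes outside $[-\frac12,\frac12]$.
- The clip $\varphi$ is odd, equals $t$ on $[-6,6]$, satisfies $0\le\varphi'\le1$, and has $\varphi'=0$ outside $[-8,8]$. We put $\bar\varphi(t)=\int_0^t\varphi$.

## 2 Preliminaries

### 2.1 AdaFish and its stationary points

Let $\theta\in\mathbb R^{r\times n}$ and $f(\theta)=\mathbb E_\xi f(\theta;\xi)$. A sample $\xi$ may stand for a whole mini-batch. The generalized Fisher information matrix is
$$F(\theta)=\mathbb E_\xi\big[\nabla f(\theta;\xi)\nabla f(\theta;\xi)^\top\big]=\nabla f(\theta)\nabla f(\theta)^\top+\Sigma(\theta),$$
where $\Sigma(\theta)\succeq0$ is the contribution of the noise.

AdaFish has a weight decay $\lambda$, a Fisher scale $\gamma$ and a damping $\delta$, all positive throughout. From $g_t=\nabla f(\theta_t;\xi_t)$ it forms
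$$\hat h_t=\sum_{i=0}^t b_{t,i}\,g_ig_i^\top,\qquad b_{t,i}=\frac{(1-\beta_2)\beta_2^{t-i}}{1-\beta_2^{t+1}},\qquad v_t=\delta I+\gamma\hat h_t .$$
It then sets $\theta_{t+1}=\theta_t-\eta v_t^{-1}(\hat m_t+\lambda v_t\theta_t)$, where $\hat m_t$ is a similar average of the $g_i$. Hu and Li (2024, Section 4) assert that
$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(\theta_t)+\lambda v_t\theta_t\|^2\le\epsilon^2,\qquad \frac1T\sum_{t<T}\mathbb E\|\theta_{t+1}-\theta_t\|_{v_t}^2\le\frac{\eta^2\epsilon^2}4 \tag{1}$$
for any $\beta_2\in(0,1)$, with $\eta$ of order $\epsilon^2$ and $T$ of order $\epsilon^{-4}$.

If the iterate is held at $\theta$, the mean of $\hat m_t+\lambda v_t\theta$ is
$$\mathcal R(\theta)=\nabla f(\theta)+\lambda\big(\delta I+\gamma F(\theta)\big)\theta .$$
We call $\theta$ **$\epsilon$-stationary** if $\|\mathcal R(\theta)\|\le\epsilon$. This definition does not refer to an algorithm. Corollary 5 transfers our lower bound to (1).

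### 2.2 Lower bounds from hidden paths

A **local query** at $\theta$ returns the value and all existing derivatives at $\theta$ of every sample loss. The sampling distribution is known. Hence one query gives $\mathcal R(\theta)$ exactly and can simulate a stochastic gradient.

Hirsch et al. (1989) proved that fixed points are hard to find by making a vector field follow a long hidden path. Vavasis (1993) did the same for gradient fields. There the potential must decrease along the path, so the path is short when $\epsilon$ is constant.

We remove this restriction with the identity
$$\nabla s=\cos s\,\nabla\sin s-\sin s\,\nabla\cos s,$$
which writes the gradient of an unbounded function in terms of bounded ones. This is a representation of the type introduced by Clebsch (1859), and similar oscillations appear in Nash (1954). The argument that hides the end of the path is in the spirit of the relational adversary method of Aaronson (2006).

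We also use the following form of the Lovász local lemma (Haeupler et al., 2011).

**Local lemma.** *Consider finitely many bad events determined by independent random variables. Suppose each shares variables with at most $k$ bad events and has probability at most $x(1-x)^k$, where $0<x<1$. Then with positive probability no bad event occurs. Conditioned on this, any event $B$ that shares variables with at most $k$ bad events has probability at most $(1-x)^{-k}\Pr[B]$.*

## 3 A hard instance for Fisher-weighted decay

### 3.1 Connection with a static regularizer

We first show that, near the origin, only the variation of $\Sigma$ separates our problem from minimization. The regularizer below is a Legendre transform, as in the analysis of Lion by Chen et al. (2024).

**Lemma 1.** *Let $0\prec S\preceq\bar vI_r$ and $R_1=(3\lambda\sqrt{\gamma\bar v})^{-1}$. On the ball $\|\theta\|\le R_1$ there is a smooth function $\Omega_S$ with $\Omega_S(0)=0$ whose gradient $\Gamma$ is $2\lambda\bar v$-Lipschitz and satisfies*
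$$\Gamma=\lambda(S+\gamma\Gamma\Gamma^\top)\theta,\qquad\|\Gamma\|\le\tfrac54\lambda\bar v\|\theta\|. \tag{2}$$
*With $e=\nabla f+\Gamma$, we have on this ball*
$$\mathcal R=e+\lambda\gamma\big(e\nabla f^\top-\Gamma e^\top\big)\theta+\lambda(\delta I+\gamma\Sigma-S)\theta. \tag{3}$$

*Proof.* On the ball $\|g\|\le\frac12\sqrt{\bar v/\gamma}$, the map $g\mapsto\lambda(S+\gamma gg^\top)\theta$ has norm at most $\frac54\lambda\bar v\|\theta\|\le\frac5{12}\sqrt{\bar v/\gamma}$. Its Lipschitz constant is at most $\frac13$ in $g$ and $\frac54\lambda\bar v$ in $\theta$. So it has a unique fixed point $\Gamma(\theta)$, which is $2\lambda\bar v$-Lipschitz and is smooth by the implicit function theorem.

Put $K(g)=(2\lambda\gamma)^{-1}\log\det(S+\gamma gg^\top)$. The fixed-point equation says that $\nabla K(\Gamma(\theta))=\theta$. Hence $\Omega_S=\langle\Gamma,\theta\rangle-K(\Gamma)+K(0)$ has gradient $\Gamma$. Finally, (3) follows from (2) and the identity $\nabla f\nabla f^\top-\Gamma\Gamma^\top=e\nabla f^\top-\Gamma e^\top$. ∎

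For $r=1$, the last term of (3) is a scalar multiple of $\theta$. Locally, the noise therefore controls just one coordinate of $\mathcal R$. We now construct a hard field that needs no more than this.

### 3.2 A hidden tube

Let $d\ge6$ and $m=d-4$. Let $M\ge6$ be an integer and $P=2\pi M$. Consider a sequence $a=(a_0,\dots,a_\ell)$ in $\mathbb R^m$ with $a_0=0$, $\|a_k\|\le M$ and $\ell\ge3$. Its $k$-th *segment* is the pair $(a_{k-1},a_k)$. Segments $i<j$ *collide* if
$$\|(1-t)(a_{i-1}-a_{j-1})+t(a_i-a_j)\|\le6\quad\text{for some }t\in[0,1]. \tag{4}$$
The sequence is *separated* if no two segments collide.

Define $X(s)=0$ for $s\le0$, and
$$X\big((k-1+t)P\big)=a_{k-1}+\omega(3t-1)(a_k-a_{k-1}),\qquad t\in[0,1],\ 1\le k\le\ell.$$
Then $X$ is smooth, $\|X'\|,\|X''\|\le C$, and $X=a_k$ within distance $P/3$ of $kP$. For $\nu=(\nu_0,\nu')\in\mathbb R\times\mathbb R^m$, set
$$p=(\zeta,x)=\big((M+\nu_0)e^{\mathrm is/M},\ X(s)+\nu'\big)\in\mathbb C\times\mathbb R^m. \tag{5}$$
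The curve $\nu=0$ traverses one segment during each turn of $\zeta$.

For separated $a$, the map (5) is injective on $-3<s<\ell P-3$, $\|\nu\|<3$. Indeed, two distinct preimages would have $s'-s$ a nonzero multiple of $P$ and $\|X(s)-X(s')\|<6$, which gives a collision. (For $s<0$, take $t=0$ and $i=1$ in (4).) We use $(s,\nu)$ as a chart. Its Jacobian, and the first two derivatives of its inverse, are bounded by $C$.

Let $\mathcal T_k(a)$ be the image under (5) of $(k-1)P\le s\le kP$, $\|\nu\|\le1$. This closed set depends only on the $k$-th segment. By separation, each point lies in at most two of these sets. In the chart define
$$\rho_1=\omega(1+s)\,\omega(\ell P-4-s)\,\omega(1-\|\nu\|^2),\qquad\rho_2=\omega(1-s)\,\rho_1,$$
and extend both by zero. The function $\rho_1$ marks the tube. The function $\rho_2$ marks its entrance $p_0=(M,0)$ and does not depend on $a$.

### 3.3 Our vector field

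Fix smooth functions $H_1,H_2\ge0$, supported in $[1,5]$ and $[-1,3]$ respectively, such that
$$u=H_1'(u)\iff u\in\{0,2,4\},\qquad u=H_1'(u)+H_2'(u)\iff u=4. \tag{6}$$
To obtain them, first lower $u^2/2$ on $(1,5)$ to a function that is negative at $3$ and whose only critical points there are a maximum at $2$ and a minimum at $4$. Then lower the result on $(-1,3)$ so that its derivative is negative on $[-1,3]$. The two amounts subtracted are $H_1$ and $H_2$. A nonnegative function has zero derivative at its zeros, so (6) forces $H_2(0)>0$ and $H_2(2)>0$.

Write $w=(z,u,p)\in\mathbb R^d$ with $z,u\in\mathbb R$. For small absolute constants $\mu,\kappa>0$, define
$$\begin{aligned}
\psi&=\bar\varphi(u)-\rho_1(p)H_1(u)-\rho_2(p)H_2(u),& N&=\sqrt{1+\|p-p_0\|^2},\\
A_1&=\mu\,[\chi(u-2)+\chi(u-4)]\,\chi(\nu_0)\cos s,& A_2&=\mu\,[\chi(u-2)-\chi(u-4)]\,\chi(\nu_0)\sin s .
\end{aligned}$$
Since $\nu_0=|\zeta|-M$ and $e^{\mathrm is}=(\zeta/|\zeta|)^M$, the functions $A_1,A_2$ are globally defined smooth functions of $(u,\zeta)$ and do not depend on $a$. Finally, let
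$$\Phi_a=\psi+\kappa N-A_1A_2+\bar\varphi(z)+\varphi(z)A_2,\qquad\Xi=-\varphi(z)(2A_1+A_2),$$
$$\mathcal V_a=\nabla\Phi_a+(\partial_z\Xi)\,e_z,$$
where $e_z$ is the first coordinate vector.

Inside the tube, $\psi$ has a flat valley at $u=4$ and a flat ridge at $u=2$. The terms involving $A_1,A_2$ make $-\mathcal V_a$ run forward along the valley and backward along the ridge, so neither contains a zero.

**Proposition 2.** *There are absolute constants $\mu,\kappa,c_1\in(0,1]$ and $C_1,M_0$ with the following property. For every $d\ge6$ and integer $M\ge M_0$, there is a length $\ell$ for which separated sequences exist and the following hold.*

(a) *The function $\Xi$, and the gradients and Hessians of $\Phi_a$ and $\Xi$, are bounded by $C_1$.*

(b) *$\|\mathcal V_a(w)\|\ge c_1$ whenever $p\notin\mathcal T_\ell(a)$.*

(c) *$\langle\mathcal V_a(w),w\rangle\ge0$ whenever $\|w\|\ge C_1M$.*

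(d) *A randomized algorithm that, for every separated $a$, finds a point of $\mathcal T_\ell(a)$ with probability at least $\frac12$ needs at least $(c_1M)^{d-5}$ local queries to $\Phi_a$.*

The proof is in Appendix A. The rescaled field $M^{-1}\mathcal V_a(C_1M\,\cdot)$ is $C$-Lipschitz and never points inward on the unit sphere. Taking $M$ of order $1/\epsilon$ gives the last row of Table 1.

## 4 Complexity analysis

We use the conditions of Hu and Li (2024), with the noise bounded in mean square and the gap measured for the mean loss.

**Assumption 1.**

1. The losses $f(\cdot;\xi)$ have a common lower bound, and $f(0)-\inf f\le\Delta$, where $\Delta>0$.
2. Each $\nabla f(\cdot;\xi)$ is $L$-Lipschitz.
3. $\|\nabla f(\theta;\xi)\|\le D_g$ and $\mathbb E\|\nabla f(\theta;\xi)-\nabla f(\theta)\|^2\le\sigma^2$, where $0\le\sigma\le D_g$.

Define
$$\bar v=\delta+\gamma\sigma^2,\qquad G=\min\Big\{D_g,\ \sqrt{\lambda\bar v\Delta},\ \sqrt{\bar v/\gamma}\Big\},\qquad\epsilon_*=\frac{\gamma\sigma^2}{\bar v}\,G .$$

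**Theorem 3.** *There are absolute constants $c,C>0$ such that the following holds. Let $r\ge1$, $n\ge6$, $\sigma>0$, and*
$$L\ge C\lambda\bar v\,(1+\sigma/G). \tag{7}$$
*For every $0<\epsilon\le c\epsilon_*$ there is a family of problems satisfying Assumption 1 such that any randomized algorithm that finds an $\epsilon$-stationary point of each member with probability at least $\frac12$ needs at least*
$$(c\,\epsilon_*/\epsilon)^{rn-5}$$
*local queries. Each problem has two equally likely $C^\infty$ losses $f_a\pm q$. The function $q$ is common to the family and depends on four entries of $\theta$.*

The next theorem shows how little room is left in the exponent and in the threshold.

**Theorem 4.** *Let Assumption 1 hold.*

(i) *A zero of $\mathcal R$ exists. For every $\epsilon>0$, grid search finds an $\epsilon$-stationary point with at most $(1+B/\epsilon)^{rn}$ local queries, where $B$ depends only on $\lambda,\gamma,\delta,L,D_g$.*

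(ii) *Suppose that $\lambda\gamma\Delta\le10^{-3}$ or $\sigma=D_g$. Let $\epsilon>0$ satisfy $\epsilon\ge10\epsilon_*$, and put $\bar\epsilon=\min\{\epsilon,\sqrt{\bar v/\gamma}\}$. A regularized stochastic gradient method finds an $\epsilon$-stationary point with probability at least $\frac23$ using*
$$\big\lceil C(L+\lambda\bar v)\Delta\,(\bar\epsilon^{-2}+\sigma^2\bar\epsilon^{-4})\big\rceil$$
*stochastic gradients.*

The experiments of Hu and Li use $\lambda\gamma=2\times10^{-5}$ and $\delta=10^{-15}$, so the first condition in (ii) holds whenever $\Delta\le50$. Under that condition and (7), if $\delta\le\gamma\sigma^2$, the transition from dimension-free to exponential complexity occurs at
$$\epsilon\asymp\sigma\sqrt{\lambda\gamma\Delta}.$$
For $\lambda\gamma\Delta\le10^{-3}$ the difficulty comes entirely from the noise. The exponent of $1/\epsilon$ is at most $2$ when $\sigma=0$. It is at least $rn-5$ for every fixed $\sigma>0$ satisfying (7), even though the oracle is exact.

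We now return to the moving-average criterion (1).

**Corollary 5.** *Fix positive $\lambda,\gamma,\delta,\Delta,D_g,\sigma,L$ with $\sigma\le D_g$ and satisfying (7). There is $\epsilon_0\in(0,1)$, depending only on them, such that the following holds. Let $n\ge6$, $0<\epsilon\le\epsilon_0$, $\beta_2\in(0,1)$, and*
$$k=\Big\lceil\frac{\log(1/\epsilon)}{1-\beta_2}\Big\rceil,\qquad0<\eta\le\frac1k,\qquad T\ge2k.$$
*Consider a method that draws a fresh $g_t=\nabla f(\theta_t;\xi_t)$ at each iteration and chooses $\theta_{t+1}$ from the past by any rule. If it achieves (1) on every problem satisfying Assumption 1, then $T\ge(\epsilon_0/\epsilon)^{rn-5}$.*

For fixed $\beta_2$ and small $\epsilon$, the parameters of Hu and Li meet these conditions. Their gap is measured from a lower bound on the sample losses. This makes no difference here: the proof uses only the families of Theorem 3, for which that gap is at most $\Delta+3\sigma G/(\lambda\bar v)$. Their convergence theorem is therefore false for $\lambda>0$.

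One step at which their proof fails is the descent estimate in their appendix. In their notation, it bounds $\frac{\lambda_{t+1}}{1-\mu}\|\theta_t\|_{v_t}^2$ by $\lambda_t\|\theta_t\|_{v_t}^2$. This requires geometrically decreasing weights, whereas their $\lambda_t$ increases.

**Remark 6.** Like the analysis of Hu and Li, ours concerns one matrix parameter. It covers LoRA updates $W=W_0+U^\top V$ with $V$ frozen and $VV^\top=I_r$, since the loss $W\mapsto f(V(W-W_0)^\top;\xi)$ then equals $f(U;\xi)$. If both factors are trained, $U=V=0$ is always stationary, so stationarity alone is not a meaningful goal.

## 5 Conclusion

With constant weight decay and noisy gradients, even a $1\times1$ Fisher matrix makes high-accuracy stationarity nearly as hard, in the worst case, as a general fixed-point problem. Under (7) and the conditions of Theorem 4(ii), dimension-free guarantees are possible down to accuracy of order $\epsilon_*$ and no further. Our instances are nonconvex and our absolute constants are not optimized, so the results do not conflict with the reported empirical performance of AdaFish. We leave open the exact exponent between $rn-5$ and $rn$, the threshold outside the conditions of Theorem 4(ii), and criterion (1) with averaging windows longer than Corollary 5 allows.

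## Appendix A. Proof of Proposition 2

Part (a) follows from the chain rule, the bounds on the chart, and the fact that the gradient and Hessian of $N$ have norm at most $1$. Steps 1–3 prove (b) and (c), and Steps 4–5 prove (d).

**Step 1: nearly critical points of $\psi$.** We claim that there is $c_0\in(0,\frac14)$ such that, if $p\notin\mathcal T_\ell$ and $\|\nabla\psi\|\le c_0$, then one of the following holds.

- (A) $|u-4|<\frac14$, and $p$ is in the chart with $\|\nu\|<\frac14$.
- (B) $|u-2|<\frac14$, and $p$ is in the chart with $\|\nu\|<\frac14$ and $s>\frac12$.
- (C) $|u|<\frac14$ and $\rho_2(p)<\frac12$.

If $p\notin\operatorname{supp}\rho_1$ or $u\notin[-1,5]$, then $\|\nabla\psi\|=|\varphi(u)|$, and the hypothesis implies (C). Otherwise $-1\le s<(\ell-1)P$, and locally $\psi=\psi_0(s,\|\nu\|,u)$, where
$$\psi_0(s,t,u)=\tfrac12u^2-\omega(1+s)\,\omega(1-t^2)\,H,\qquad H=H_1(u)+\omega(1-s)H_2(u).$$
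This is a fixed function of three variables, and $\|\nabla\psi_0\|\le C\|\nabla\psi\|$. It is independent of $s$ for $s\ge1$. Conditions (A)–(C) are open. By compactness, it suffices to check them at the exact zeros of $\nabla\psi_0$ in $[-1,1]\times[0,1]\times[-1,5]$.

If $\omega(1+s)\omega(1-t^2)=0$, then $u=0$ and (C) holds. If $H=0$, then $\partial_uH=0$, so $u=0$. Since $H_2(0)>0$, we get $\omega(1-s)=0$, and (C) holds again. In the remaining case, $\partial_t\psi_0=0$ gives $t=0$, and there are four possibilities.

- If $-1<s<0$, then $\partial_s\psi_0=-\omega'(1+s)H\ne0$.
- If $s=0$, then (6) gives $u=4$.
- If $0<s<1$, then $\partial_s\psi_0=0$ gives $H_2(u)=0$, hence $H_2'(u)=0$. By (6) and $H_2(0),H_2(2)>0$, we get $u=4$.
- If $s=1$, then $u\in\{0,2,4\}$, which gives (C), (B) or (A).

This proves the claim.

**Step 2: removing these points.** Consider the field in the variables $(u,p)$ given by
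$$\mathcal U=\nabla\psi+\kappa\nabla N+A_1\nabla A_2-A_2\nabla A_1 .$$
The two bumps in $u$ have disjoint supports, so
$$A_1\nabla A_2-A_2\nabla A_1=\mu^2\big[\chi(u-2)^2-\chi(u-4)^2\big]\chi(\nu_0)^2\,\nabla s .$$
Choose $\mu\le\frac14$ so that this term has norm at most $c_0/4$. Let $\partial_s$ be the coordinate vector field of the chart, which has norm at most $C$. Choose $\kappa\le c_0/4$ so that $\kappa|\partial_sN|\le\mu^2/2$.

We show that $\|\mathcal U\|\ge c$ for $p\notin\mathcal T_\ell$. We may assume $\|\mathcal U\|\le c_0/2$, so that Step 1 applies.

In case (A), $H_2(u)=0$, and hence $\partial_s\psi\le0$. Thus $\langle\mathcal U,\partial_s\rangle\le-\mu^2/2$.

In case (B), $\omega(1+s)=1$ locally, and hence $\partial_s\psi\ge0$. Thus $\langle\mathcal U,\partial_s\rangle\ge\mu^2/2$.

In case (C), the $p$-component of $\mathcal U$ is $\kappa\nabla N-H_2(u)\nabla\rho_2$. Since $\rho_2(p_0)=1$ and $\rho_2$ is $C$-Lipschitz, we have $\|p-p_0\|\ge c$. This settles the case $p\notin\operatorname{supp}\rho_2$.

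On $\operatorname{supp}\rho_2$ we have $|s|\le1$, $\|\nu\|\le1$ and $X=0$. The bounded vector field $Y=s\,\partial_s+\nu\cdot\partial_\nu$ satisfies $Y\rho_2\le0$. With $\vartheta=s/M$,
$$\|p-p_0\|^2=\|\nu\|^2+2M(M+\nu_0)(1-\cos\vartheta).$$
Since $\vartheta\sin\vartheta\ge\sin^2\vartheta\ge\frac32(1-\cos\vartheta)$,
$$Y\|p-p_0\|^2\ge2\|\nu\|^2+2M\big[\nu_0+\tfrac32(M+\nu_0)\big](1-\cos\vartheta)\ge\|p-p_0\|^2 .$$
Therefore $\langle\mathcal U,Y\rangle\ge\kappa\|p-p_0\|^2/(2N)\ge c$.

**Step 3: the coordinate $z$.** Direct differentiation gives
$$\mathcal V_a=\Big(\varphi(z)-2\varphi'(z)A_1,\ \ \mathcal U+(\varphi(z)-2A_1)\nabla A_2\Big).$$
If $\|\mathcal V_a\|\le1$, then $|\varphi(z)|\le\frac32$, so $\varphi'(z)=1$. The first component is then $\varphi(z)-2A_1$, and hence $\|\mathcal U\|\le C\|\mathcal V_a\|$. Step 2 now gives (b).

For (c), write $\mathcal V_a$ as $(\varphi(z),\varphi(u),\kappa\nabla N)$ plus a remainder. The remainder is bounded by $C$, vanishes unless $|u|\le5$ and $\|p\|\le3M$, and has first component at most $\frac12$ in absolute value. Also $t\varphi(t)\ge|t|-1$, and convexity gives $\langle\nabla N,p\rangle\ge N(p)-N(0)\ge\|p\|-2M-1$. Thus $\langle\mathcal V_a,w\rangle\ge\kappa\|w\|-CM$, which proves (c).

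**Step 4: long separated sequences.** Draw $a_1,\dots,a_\ell$ independently and uniformly from the ball of radius $M$. Fix $i<j$ and $t$. In the vector in (4), the coefficient of $a_j$ is $-t$, and that of $a_{j-1}$ is $t-1$ or $2t-1$. One of these has absolute value at least $\frac13$. So the vector has norm at most $7$ with probability at most $(21/M)^m$.

The vector is $4M$-Lipschitz in $t$. A union bound over the midpoints of $2M$ equal subintervals of $[0,1]$ bounds the collision probability by
$$\pi_0=2M(21/M)^m .$$
Set $\ell=\lfloor1/(400\pi_0)\rfloor$. Each $a_k$ appears in at most $2\ell$ collision events. Hence an event determined by at most four of the $a_k$ shares variables with at most $8\ell$ collision events. Since $(1-2\pi_0)^{8\ell}\ge\frac12$, the local lemma applies with $x=2\pi_0$. Separated sequences therefore exist, and conditioning on separation at most doubles the probability of any event determined by at most four of the $a_k$.

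**Step 5: hiding the last segment.** Let $a$ have this conditional distribution. Independently, choose $1\le i<j\le\ell-1$ uniformly, and exchange two blocks:
$$a'=(a_0,\dots,a_i,\ a_{j+1},\dots,a_\ell,\ a_{i+1},\dots,a_j),\qquad j'=i+\ell-j .$$
All segments of $a'$ except numbers $i+1$ and $j'+1$ are segments of $a$. So only $2\ell$ collisions are possible in $a'$. Each has probability at most $\pi_0$ before conditioning, and at most $2\pi_0$ after. The event $\mathcal G$ that $a'$ is separated thus has probability at least $1-4\ell\pi_0\ge0.99$.

The map $(a,i,j)\mapsto(a',i,j')$ is an involution that preserves the unconditioned distribution. It therefore also preserves our distribution restricted to $\mathcal G$. Define
$$\mathcal N=\mathcal T_{i+1}(a)\cup\mathcal T_j(a)\cup\mathcal T_{j+1}(a),$$
and define $\mathcal N'$ in the same way from $(a',i,j')$.

The set $\mathcal T_\ell(a)$ equals $\mathcal T_{j+1}(a)$ if $j=\ell-1$, and equals $\mathcal T_{j'}(a')$ otherwise. By symmetry, the closed set $\mathcal N\cup\mathcal N'$ contains the tubes of both last segments. It also contains the tubes of all segments that are not common to $a$ and $a'$.

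On the tube of any other segment, $\rho_1=\omega(1-\|\nu\|^2)$ for both sequences, and the two functions also agree on the initial piece $s<0$. Consequently, on $\mathcal G$, local queries with $p\notin\mathcal N\cup\mathcal N'$ receive the same answers from $\Phi_a$ and $\Phi_{a'}$.

Fix the random seed of an algorithm making $Q$ queries, and count its output as one more query. Its run on $a$ is independent of $(i,j)$. Each query lies in at most two sets $\mathcal T_k(a)$, and each of $i,j$ takes a given value with probability at most $2/(\ell-1)$. So the run on $a$ meets $\mathcal N$ with probability at most $12(Q+1)/(\ell-1)$. By the involution, the same bound holds for the probability that $\mathcal G$ occurs and the run on $a'$ meets $\mathcal N'$.

Suppose $\mathcal G$ occurs and the run on $a$ succeeds. It then has a first query in $\mathcal N\cup\mathcal N'$, and the run on $a'$ makes that query too. So one of the two events just bounded occurs. Averaging over seeds gives
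$$\frac12\le\frac1{100}+\frac{24(Q+1)}{\ell-1}.$$
Since $\ell=\lfloor(M/21)^{m-1}/16800\rfloor$ and $m-1=d-5\ge1$, part (d) follows for large $M_0$ and small $c_1$. ∎

## Appendix B. Proof of Theorem 3

We use Lemma 1 to cancel $\mathcal R$ on a ball away from the origin, and then place a small copy of $\mathcal V_a$ in that ball.

**The losses.** Put $R=G/(\lambda\bar v)$. The definition of $G$ gives
$$\epsilon_*=\lambda\gamma\sigma^2R\le G,\qquad GR\le\Delta,\qquad\lambda\gamma GR\le1,\qquad R\le3R_1 .$$
Identify $\mathbb R^{r\times n}$ with $\mathbb R^d$, $d=rn$, so that $z$, $u$ and the two coordinates of $\zeta$ are the first four entries of the first row. Thus $e_z$ is the matrix unit in position $(1,1)$. Let $\Pi=\operatorname{diag}(1,0,\dots,0)\in\mathbb R^{r\times r}$.

Let $\alpha\le\frac16$ be a small absolute constant, chosen last. The constants $C$ and $\mathcal O(\cdot)$ in this proof do not depend on it. For an integer $M\ge M_0$, set
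$$\theta^*=\alpha Re_z,\qquad\varsigma=\frac{\alpha^2R}{C_1M},\qquad\tau=\frac{\alpha^2\epsilon_*}M,\qquad\sigma_0=\frac\sigma4,\qquad\tau'=\frac{2\alpha\sigma}M .$$
These satisfy $2\lambda\gamma\sigma_0\tau'\alpha R=\tau$. Write
$$w=\frac{\theta-\theta^*}\varsigma,\qquad t=\frac{\|\theta-\theta^*\|}{\alpha^2R}=\frac{\|w\|}{C_1M},\qquad\hat w=\frac w{\|w\|}.$$
If $t\le3$, then $\|\theta\|\le2\alpha R\le R_1$, so Lemma 1 applies with $S=\delta I+\gamma\sigma_0^2\Pi$. Define
$$f_0=-\omega(3-t)\big(\Omega_S(\theta)-\Omega_S(\theta^*)\big),$$
extended by zero for $t\ge3$. For $t\le3$ we have $\|\Gamma\|\le4\alpha G$ and $|\Omega_S(\theta)-\Omega_S(\theta^*)|\le12\alpha^3GR$. Since $\tau\le\alpha^2G$, there is an absolute $C_2$ with
$$\|\nabla f_0\|+\tau\|\nabla\Phi_a\|\le C_2\alpha G .$$
Let $f_1$ be the radial function about $\theta^*$ with $f_1(\theta^*)=0$ and
$$\nabla f_1=(C_2+3)\,\alpha G\,\omega(t-1)\,\hat w .$$
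The two sample losses are $f_a\pm q$, where
$$f_a=f_0+f_1+\tau\varsigma\,\Phi_a(w),\qquad q=\sigma_0R\,\varphi(\theta_{11}/R)+\tau'\varsigma\,\Xi(w).$$
Their mean is $f_a$. Since $\nabla q$ is supported in the first row, $\Sigma=\|\nabla q\|^2\Pi$.

**Verification of Assumption 1.** For small $\alpha$, we have $\|\nabla f_a\|\le G/2$, $\|\nabla q\|\le\sigma/2$ and $|q|\le3\sigma R$. This gives the gradient and variance bounds.

The Hessians of $f_0$ and $f_1$ are bounded by $C\lambda\bar v/\alpha$. Moreover,
$$\tau/\varsigma=C_1\lambda\gamma\sigma^2\le C_1\lambda\bar v,\qquad\tau'/\varsigma=2C_1\sigma/(\alpha R).$$
Both losses therefore have Hessians bounded by $C\alpha^{-1}\lambda\bar v(1+\sigma/G)$. This is at most $L$ once the constant in (7) is large enough.

For $t\ge2$,
$$\langle\nabla f_a,\hat w\rangle\ge3\alpha G. \tag{8}$$
So $f_a$ attains its minimum where $t\le2$, and hence where $\|\theta\|\le2\alpha R$. It follows that $f_a(0)-\inf f_a\le\alpha GR\le\Delta$. Both sample losses are at least $f_a(0)-\Delta-3\sigma R$.

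**The region $t\ge2$.** The matrix $v=\delta I+\gamma F(\theta)$ satisfies $0\preceq v\preceq(\bar v+\gamma G^2)I\preceq2\bar vI$. Since $\theta-\theta^*$ is a positive multiple of $\hat w$,
$$\lambda\langle v\theta,\hat w\rangle\ge\lambda\langle v\theta^*,\hat w\rangle\ge-2\alpha G .$$
Together with (8), this gives $\|\mathcal R\|\ge\alpha G\ge\tau$.

**The region $t<2$.** Here $\nabla f_0=-\Gamma$, so (3) holds with $e=\nabla f_1+\tau\nabla\Phi_a(w)$. Its middle term has norm at most
$$\lambda\gamma\|e\|\big(\|\nabla f_a\|+\|\Gamma\|\big)\|\theta\|\le4\alpha\|e\|.$$
Its last term is $\lambda\gamma(\|\nabla q\|^2-\sigma_0^2)\Pi\theta$. In this region $\nabla q=\sigma_0e_z+\tau'\nabla\Xi(w)$, and therefore
$$\|\nabla q\|^2-\sigma_0^2=2\sigma_0\tau'\big(\partial_z\Xi+\mathcal O(\alpha)\big),\qquad\Pi\theta=\alpha R\big(e_z+\mathcal O(\alpha)\big).$$
So the last term equals $\tau(\partial_z\Xi)e_z+\mathcal O(\alpha\tau)$. Altogether,
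$$\|\mathcal R-\nabla f_1-\tau\mathcal V_a(w)\|\le C\alpha\big(\|\nabla f_1\|+\tau\big). \tag{9}$$

The vector $\nabla f_1$ is a nonnegative multiple of $w$ and vanishes for $\|w\|\le C_1M$. Proposition 2(c) therefore gives $\langle\nabla f_1,\mathcal V_a\rangle\ge0$. If $p\notin\mathcal T_\ell(a)$, part (b) then yields
$$\|\nabla f_1+\tau\mathcal V_a\|\ge\tfrac12\big(\|\nabla f_1\|+c_1\tau\big).$$
For small $\alpha$, (9) now implies $\|\mathcal R\|\ge c_1\tau/4$.

**Counting queries.** Take $M=\lfloor c_1\alpha^2\epsilon_*/(8\epsilon)\rfloor$, which is at least $M_0$ when $\epsilon/\epsilon_*$ is below an absolute constant. Then $c_1\tau/4>\epsilon$, so every $\epsilon$-stationary point has $p\in\mathcal T_\ell(a)$. Only $\Phi_a$ depends on $a$, so one local query to $\Phi_a$ answers one local query to the losses. Proposition 2(d) gives the lower bound $(c_1M)^{rn-5}$, and the theorem follows. ∎

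## Appendix C. Proof of Theorem 4

**(i)** The continuous map $\theta\mapsto-\lambda^{-1}(\delta I+\gamma F(\theta))^{-1}\nabla f(\theta)$ takes values in the ball of radius $D_g/(\lambda\delta)$. By Brouwer's theorem it has a fixed point, which is a zero of $\mathcal R$. On this ball $\mathcal R$ has Lipschitz constant at most
$$\Lambda=L+\lambda(\delta+\gamma D_g^2)+2\gamma D_g^2L/\delta .$$
The ball has an $(\epsilon/\Lambda)$-net with at most $(1+2\Lambda D_g/(\lambda\delta\epsilon))^{rn}$ points, and one of them is $\epsilon$-stationary.

**(ii)** Under either hypothesis, $G=\min\{D_g,\sqrt{\lambda\bar v\Delta}\}$. If $\sigma=D_g$, let $\Omega=\frac12\lambda\bar v\|\theta\|^2$. Otherwise take $S=\bar vI$ and
$$\Omega=\tfrac12\lambda\bar v\|\theta\|^2+\omega\big(2-2\|\theta\|/R_1\big)\big(\Omega_S-\tfrac12\lambda\bar v\|\theta\|^2\big),$$
where the second term is zero for $\|\theta\|\ge R_1$. By (2), $\langle\Gamma,\theta\rangle\ge\lambda\bar v\|\theta\|^2$. In both cases, therefore, $\Omega(0)=0$ and $\Omega\ge\frac12\lambda\bar v\|\theta\|^2$. By Lemma 1, the function $\tilde f=f+\Omega$ has an $L'$-Lipschitz gradient with $L'=L+C\lambda\bar v$.

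Starting from $\theta_0=0$, run
$$\theta_{t+1}=\theta_t-\eta\big(g_t+\nabla\Omega(\theta_t)\big),\qquad\eta=\min\Big\{\frac1{L'},\sqrt{\frac{2\Delta}{L'\sigma^2T}}\Big\}.$$
As in Ghadimi and Lan (2013), smoothness gives
$$\mathbb E\tilde f(\theta_{t+1})\le\mathbb E\tilde f(\theta_t)-\tfrac\eta2\mathbb E\|\nabla\tilde f(\theta_t)\|^2+\tfrac12L'\eta^2\sigma^2 .$$
The last terms sum to at most $\Delta$. Let $\theta$ be a uniformly chosen iterate among $\theta_0,\dots,\theta_{T-1}$, and put $e=\nabla\tilde f(\theta)$. Summing gives $\mathbb E\,\Omega(\theta)\le2\Delta$ and $\mathbb E\|e\|^2\le4\Delta/(\eta T)$. For the stated $T$, the latter bound is at most $\bar\epsilon^2/216$. By Markov's inequality, with probability at least $\frac23$,
$$\|e\|\le\bar\epsilon/6,\qquad\|\theta\|^2\le24\Delta/(\lambda\bar v).$$
Assume that these hold.

If $\sigma=D_g$, then $\mathcal R=e+\lambda\gamma(F-\sigma^2I)\theta$ and $0\preceq F\preceq\sigma^2I$.

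Otherwise, $\lambda\gamma\Delta\le10^{-3}$ gives $\|\theta\|<R_1/2$, so $e=\nabla f+\Gamma$ and (3) applies. Its middle term has norm at most $\lambda\gamma\|e\|(2\|\Gamma\|+\|e\|)\|\theta\|\le\|e\|/3$. Its last term is $\lambda\gamma(\Sigma-\sigma^2I)\theta$, and $0\preceq\Sigma\preceq\sigma^2I$.

In both cases, $\|\mathcal R\|\le2\|e\|+\lambda\gamma\sigma^2\|\theta\|$. Moreover, $\lambda\bar v\|\theta\|\le\|\nabla\Omega\|\le D_g+\|e\|$ and $\lambda\bar v\|\theta\|\le5\sqrt{\lambda\bar v\Delta}$. Hence $\lambda\bar v\|\theta\|\le5G+\|e\|$, and
$$\|\mathcal R\|\le3\|e\|+5\epsilon_*\le\epsilon .$$
This completes the proof. ∎

## Appendix D. Proof of Corollary 5

Here $B_1,B_2$ denote constants that depend only on the fixed parameters. Put $\mathcal R_t=\nabla f(\theta_t)+\lambda v_t\theta_t$. For $0\le s<T-k$, let $t=s+k$ and $J_s=\sum_{i=s}^{t-1}\|\theta_{i+1}-\theta_i\|$. Define
$$\tilde h=\sum_{i=s}^tb_{t,i}\,\nabla f(\theta_s;\xi_i)\nabla f(\theta_s;\xi_i)^\top+\sum_{i<s}b_{t,i}\,F(\theta_s),\qquad\tilde{\mathcal R}_s=\nabla f(\theta_s)+\lambda(\delta I+\gamma\tilde h)\theta_s .$$
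The samples $\xi_s,\dots,\xi_t$ are independent of $\theta_s$. Hence $\mathbb E[\tilde{\mathcal R}_s\mid\theta_s]=\mathcal R(\theta_s)$, and Jensen's inequality gives $\mathbb E\|\mathcal R(\theta_s)\|\le\mathbb E\|\tilde{\mathcal R}_s\|$.

Since $\sum_{i<s}b_{t,i}\le\beta_2^k\le\epsilon$,
$$\|\tilde h-\hat h_t\|\le\min\{2D_g^2,\ 2D_gLJ_s+2D_g^2\epsilon\}.$$
Also $\lambda\delta\|\theta_t\|\le D_g+\|\mathcal R_t\|$. Substituting these bounds into
$$\tilde{\mathcal R}_s-\mathcal R_t=\nabla f(\theta_s)-\nabla f(\theta_t)+\lambda(\delta I+\gamma\tilde h)(\theta_s-\theta_t)+\lambda\gamma(\tilde h-\hat h_t)\theta_t$$
gives $\|\tilde{\mathcal R}_s\|\le B_1(\|\mathcal R_t\|+J_s+\epsilon)$.

By (1) and $v_t\succeq\delta I$,
$$\sum_{t<T}\mathbb E\|\mathcal R_t\|\le T\epsilon,\qquad\sum_{s<T-k}\mathbb EJ_s\le\frac{kT\eta\epsilon}{2\sqrt\delta}.$$
Since $k\eta\le1$ and $T-k\ge T/2$, a uniformly random $s<T-k$ satisfies $\mathbb E\|\mathcal R(\theta_s)\|\le B_2\epsilon$. So $\theta_s$ is $2B_2\epsilon$-stationary with probability at least $\frac12$. The method can be simulated with $T$ local queries. Theorem 3 now gives the claim with $\epsilon_0=\min\{\frac12,\ c\epsilon_*/(2B_2)\}$. ∎
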